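# A POLYNOMIAL-TIME CONVOLUTION THEOREM FOR NOISY SUPPLEMENTARY COUNTS, ASSUMING LATTICE PROBLEMS ARE HARD

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* constrained estimation, Kullback-Leibler divergence, asymptotic efficiency, pooled data, learning with errors.

## ABSTRACT

We observe $n$ draws from a distribution on $k$ cells, each of probability of order $1/k$. From a second sample of size $m$ we see only the numbers of draws in $b$ random sets, each with a small normal error added. We assume that $b/k\to\alpha\in(0,1)$, that $n/m\to\lambda\in(0,\infty)$, that $m$ grows like a power of $k$ above 2, and that the errors grow like a power of $k$ strictly between 0 and 1/2.

For $\alpha$ above an explicit threshold, the data determine every cell count of the second sample, and the Kullback-Leibler constrained estimator is inefficient. We prove that it is nevertheless efficient among all polynomial-time estimators, provided the shortest vector problem is hard to approximate within polynomial factors in the worst case. This follows from a convolution theorem for the whole probability measure, which holds on average over a shrinking prior. Near the uniform distribution, the best variance attainable in polynomial time is then exactly $1-\alpha/(1+\lambda)$ times that of the empirical measure. Above the threshold, unrestricted estimators attain $1-1/(1+\lambda)$.

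## §1. Introduction.

In the supplementary sample moments problem of Sheehy (1988), one observes $X_1,\dots,X_n$ i.i.d. $P$, with empirical measure $\mathbb P_n$. One is also told the sum $S$ of $T(Y_1),\dots,T(Y_m)\in\mathbb R^b$, where the $Y_i$ form an unseen second sample from $P$. Building on Haberman (1984), she estimated $P$ by the measure $\hat Q$ that minimizes the Kullback-Leibler divergence $K(Q,\mathbb P_n)$ subject to

$$E_QT=\frac{nE_{\mathbb P_n}T+S}{n+m}.$$

(We put $\hat Q=\mathbb P_n$ if no $Q\ll\mathbb P_n$ satisfies the constraint.) The asymptotic variance of $\sqrt n\int f\,d(\hat Q-P)$ is

$$\Gamma_P(f)=\frac n{n+m}\operatorname{Var}_Pf+\frac m{n+m}\min_\theta\operatorname{Var}_P(f-\theta'T).\tag{1}$$

Her convolution theorem shows that no regular estimator does better, when $T$ is fixed and $T(Y)$ has a bounded density and three moments. She expected much weaker conditions to suffice, and referred to Le Cam and Yang (1988). Hu, Wang, Li and Miao (2022) extend the bound to general summary statistics of fixed dimension, for asymptotically linear estimators and again under a density condition.

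These bounds say that $S$ is worth no more than a normal vector with the same mean and covariance. We ask whether that remains true for a large table of counts, the traditional setting for $\hat Q$.

**Example: Supplementary Counts.** The sample space is $\{1,\dots,k\}$, and measures on it are column vectors. Let $T=(1_{A_1},\dots,1_{A_b})'$, where the $A_i$ are known sets chosen independently and uniformly at random. Thus $T$ is a $b\times k$ matrix of fair zeros and ones. If $N$ is the vector of cell counts of the $Y_i$, the report is

$$S=TN+\tau g,\qquad g\sim \mathcal N(0,I_b).$$

Errors of this kind are added to published counts for disclosure control; see Abowd et al. (2022). We work with this example throughout, under the assumption

**(A)** $k\to\infty$, $\;b/k\to\alpha\in(0,1)$, $\;n/m\to\lambda\in(0,\infty)$, $\;m=k^{\beta+o(1)}$ with $\beta>2$, and $\tau=k^{\sigma+o(1)}$ with $0<\sigma<1/2$.

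The added error is negligible beside the sampling error of a count, which has order $\sqrt m$.

The answer has two parts. When $\alpha$ is large enough, $N$ can be recovered exactly, so (1) is not a lower bound. But under a standard worst-case assumption about lattices, (1) is the exact lower bound for estimators computable in polynomial time, for every $\alpha\in(0,1)$, and $\hat Q$ attains it. This second result concerns distributions whose cell probabilities have order $1/k$, and risks averaged over a shrinking prior. Its proof needs the added error, although $\sigma$ may be arbitrarily small. We leave the case $\tau=0$ open.

Reductions from hard problems have mostly been used to bound rates of convergence, as in Berthet and Rigollet (2013). Exact constants are known for restricted classes of algorithms, as in Montanari and Wein (2025). We know of no earlier convolution theorem for polynomial-time estimators.

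For random counts, Dinur and Nissim (2003) gave a polynomial-time reconstruction method that t olerates errors $o(\sqrt k)$ but uses more counts than cells. With fewer counts than cells, El Alaoui et al. (2019) found a computational gap for message passing. The closest hardness results based on lattices are those of Bruna, Regev, Song and Tang (2021), Gupte, Vafa and Vaikuntanathan (2022, 2024), and Vafa and Vaikuntanathan (2025). They concern real-valued, usually normal, matrices. Our main technical result, Proposition 1, lets us place a lattice problem inside a uniformly random matrix of zeros and ones.

Section 2 treats the recovery of $N$. Section 3 shows that polynomial-time procedures cannot tell $S$ from a normal vector, and section 4 gives the convolution theorem. Proofs are in section 5, and supporting lemmas in section 6.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $c,C>0$ do not depend on $k$, and "w.h.p." means with probability tending to one. A sequence of probability vectors $R$ is *flat* if $c\le kR(x)\le C$ for all $x$. Let $\mathbb R_0^k$ be the space of vectors with sum zero. The matrix $\Sigma_R=\operatorname{diag}R-RR'$ has as its inverse on $\mathbb R^k_0$ the quadratic form $|v|_R^2=\sum_xv_x^2/R(x)$.

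## §2. Recovery of the Supplementary Sample.

Let $\hat N$ minimize $|S-Tv|$ over integer vectors $v$ with sum $m$ and $|v-m\mathbb P_n|\le\sqrt m\log k$.

**Theorem 1.** *Suppose (A) holds and*

$$\alpha>\alpha^*=\frac{\beta-1}{\beta-2\sigma}.$$

*Then $\hat N=N$ w.h.p., uniformly in $P$.*

We always have $1/2<\alpha^*<1$. Above this threshold, the estimator $(n\mathbb P_n+\hat N)/(n+m)$ is w.h.p. the empirical measure of all $n+m$ observations. It removes the second term of (1) entirely.

## §3. A Normal Approximation for Feasible Procedures.

### §3.1 Definitions.

**Definition 1.** A procedure is *feasible* if it is computed by randomized Boolean circuits of size polynomial in $k$, or equivalently in $n$.

This includes every polynomial-time algorithm. A circuit may have any quantities built in that do not depend on $T$ or the data. Real numbers are read and computed to polynomially many digits; as is customary, we suppress these roundings.

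**Definition 2.** For sequences of random elements, $U\approx_cU^*$ means that $E\phi(U)-E\phi(U^*)\to0$ for every feasible test $\phi$. We write $U\approx_{tv}U^*$ if the total variation distance between their laws tends to zero.

The relation $\approx_c$ is implied by $\approx_{tv}$ and is preserved by feasible maps.

The problem $\mathrm{GapSVP}_\gamma$ is to decide, from a basis of a $d$-dimensional lattice, whether its shortest nonzero vector has length at most 1 or more than $\gamma$. Our assumption is the one commonly made in lattice cryptography.

**(L)** For no constant $t$ do polynomial-size classical circuits solve all instances of $\mathrm{GapSVP}_{d^t}$ in infinitely many dimensions $d$.

Some assumption is needed, since $\hat N$ would be feasible if $\mathsf P=\mathsf{NP}$. We use (L) only through the following known theorem on learning with errors. It is due to Brakerski et al. (2013), building on Regev (2009) and Peikert (2009).

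**(R)** *Assume (L) and fix an integer $t$. Let $s$ be uniform on $\{\pm1\}^d$. For $j\le d^t$ let $a_j$ be uniform on $[0,1)^d$ and $e_j\sim\mathcal N(0,d^{-2t})$, all independent, and put $v_j=a_j's+e_j \bmod 1$. Then circuits of size polynomial in $d$ have vanishing advantage in distinguishing the pairs $(a_j,v_j)$ from pairs in which the $v_j$ are independent uniform variables.*

In the cited form of this theorem, $a_j$ lies on an exponentially fine grid, $s\in\{0,1\}^d$, and the error variance is only bounded above. To obtain (R), spread $a_j$ over its grid cell, replace $v_j$ by $2v_j-a_j'\mathbf 1$, and add a much larger normal error of inverse polynomial size.

### §3.2 Statements of Results.

**Theorem 2.** *Suppose (A) and (L) hold and $P$ is flat. Given $T$, let $S^*\sim\mathcal N(mE_PT,\;m\operatorname{Var}_PT)$. Then*

$$(T,S)\approx_c(T,S^*).$$

Here is the idea. The data of (R) give a vector $u$ that is either uniform modulo one or close to $dGs-z$, where $G$ is a known $k\times d$ normal matrix and $z$ is an integer vector. Suppose we can draw $T$ so that $TG$ is small and looks like noise. In the second case $T(N+u)$ is then a noisy version of $T(N-z)$, which is distributed almost like a genuine report. In the first case $u$ fills the gaps between the integers, and $T(N+u)$ is almost normal.

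For a normal matrix $T$, a rotation would arrange this; compare the planting in Bandeira, Kunisky and Wein (2020). Binary matrices have no rotational symmetry. Moreover, drawing rows independently near the orthogonal complement of $G$ makes $\det TT'$ detectably too small. The next result overcomes both obstacles.

Fix $0<\epsilon\le1/30$ and put

$$d=2\lfloor k^\epsilon/2\rfloor,\quad\eta=d^3,\quad q=\lfloor(k+b)/2\rfloor,\quad r_i=k-1-i,\quad r=r_q .$$

Let $G$ have $d$ independent columns, each standard normal in $\mathbb R_0^k$. Let $\Omega$ be an independent standard $d\times d$ Wishart matrix with $r$ degrees of freedom, and put

$$V=G(G'G)^{-1/2}\Omega^{1/2}.\tag{2}$$

**Proposition 1.** *Suppose $b/k\to\alpha\in(0,1)$. There is a feasible procedure that takes $V$ and returns $H\in\{\pm1\}^{b\times k}$ such that*

$$(H,HV)\approx_{tv}(H_0,\eta G_0).$$

*Here $H_0$ is a uniformly random sign matrix and $G_0$ is an independent $b\times d$ standard normal matrix.*

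Thus $H$ looks uniform, yet the entries of $HV$ have size $k^{3\epsilon}$ instead of $\sqrt k$. No hardness assumption enters this result.

## §4. A Convolution Theorem for Feasible Estimators.

In place of regularity of the estimator, we use the classical device of averaging over a neighborhood. Fix a flat $P_0$, and in this section let

$$P\sim\operatorname{Dirichlet}(\kappa P_0),\qquad k\log^2k\le\kappa=o(n/k),\tag{3}$$

independently of $T$. This prior is local: $\max_x|P(x)/P_0(x)-1|\to0$ in probability. An estimator may know $P_0$ and $\kappa$.

Given the data $(T,\mathbb P_n,S)$, let $Z$ be the mean-zero normal signed measure with $\operatorname{Var}\int f\,dZ=\Gamma_{\mathbb P_n}(f)$.

**Theorem 3.** *Suppose (A), (L) and (3) hold. Then $\hat Q$ is feasible outside an event of vanishing probability, and*

$$\big(T,\mathbb P_n,S,\sqrt n(\hat Q-P)\big)\approx_c(T,\mathbb P_n,S,Z).$$

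*In particular, every feasible estimator $\hat P$ satisfies*

$$\sqrt n(\hat P-P)\approx_cZ+W,\qquad W=\sqrt n(\hat P-\hat Q),$$

*where $Z$ and $W$ are independent given $(T,\mathbb P_n)$.*

It follows from (1) that $\Gamma_{\mathbb P_n}(f)=(1+o_p(1))\Gamma_{P_0}(f)$ uniformly in $f$. So on any fixed number of sets, and given $T$, the term $Z$ is asymptotically independent of $W$ and has Sheehy's covariance.

Write $\|\mu\|_{\mathcal C}=\max_{D\in\mathcal C}|\mu(D)|$. The next result applies to the trace on the $k$ cells of any fixed Vapnik-Červonenkis class.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $\mathcal C$ consist of polynomially many sets and let $t>0$. For every feasible $\hat P$,*

$$\Pr\big(\sqrt n\|\hat P-P\|_{\mathcal C}\le t\,\big|\,T\big)\le\Pr\big(\sqrt n\|\hat Q-P\|_{\mathcal C}\le t\,\big|\,T\big)+o_p(1).$$

**Corollary 2.** *Under the hypotheses of Theorem 3, let $P_0$ be uniform and let $D$ be nonrandom sets with $P_0(D)\to p\in(0,1)$. Put*

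$$\mathcal R(\hat P)=\frac1{p(1-p)}\lim_{M\to\infty}\liminf_{k\to\infty}E\min\{n(\hat P(D)-P(D))^2,M\}.$$

*Then every feasible $\hat P$ satisfies*

$$\mathcal R(\hat P)\ge\mathcal R(\hat Q)=1-\frac\alpha{1+\lambda}.$$

*If $\alpha>\alpha^*$, the estimator of section 2 has $\mathcal R=1-\dfrac1{1+\lambda}$.*

For example, take $\beta=2.2$, $\sigma=0.05$, $\alpha=0.6$ and $m=9n$. The empirical measure has risk 1, and the data permit risk 0.10. Under (L), the least risk attainable in polynomial time is 0.46.

## §5. Proofs.

Put $H=2T-\mathbf 1\mathbf 1'$, a matrix of independent signs. Then $Tv=Hv/2$ for $v\in\mathbb R_0^k$. The facts (S1)–(S3) about such matrices are stated in section 6.

### §5.1 Proof of the Result in Section 2.

**Proof of Theorem 1.** We adapt the least common denominator method of Rudelson and Vershynin (2009).

Since $E|N-m\mathbb P_n|^2=O(m)$, the vector $N$ is w.h.p. a candidate in the minimization. Also $|g|\le\sqrt k$ w.h.p. On these events $z=\hat N-N$ satisfies $|\tau g-Hz/2|\le|\tau g|$. Hence

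$$|Hz|^2\le4\tau g'Hz,\tag{a}$$

$$|Hz|\le4\tau\sqrt k,\qquad|z|\le2\sqrt m\log k.\tag{b}$$

Work on the event in (S2). Call an integer vector satisfying (b) *long* if $|z|\ge4\tau/c_1$. Every long vector is spread in the sense of (S2), and so has $|z|\ge\sqrt{c_2k}$.

Suppose long vectors exist, and let $z$ be a shortest one. We claim that

$$\operatorname{dist}(\theta z,\mathbb Z^k)\ge\min\{c_2^{3/2}|\theta||z|,\log k\}\quad\text{for }|\theta|\le1/2.\tag{c}$$

If $|\theta||z|\le c_2\sqrt k/2$, the coordinates singled out in (S2) have $|\theta z_x|\le1/2$, and they give (c). Otherwise, suppose an integer vector $y$ lies within $\log k$ of $\theta z$. For large $k$,

$$|Hy|\le2\tau\sqrt k+3\sqrt k\log k\le4\tau\sqrt k,\qquad 4\tau/c_1\le|y|<|z|.$$

This contradicts the choice of $z$ and proves (c).

Now fix any $z$ with property (c) and $|z|\le2\sqrt m\log k$. Let $h$ be a uniform sign vector and $\theta\sim\mathcal N(0,(\pi\tau)^{-2})$. Then

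$$Ee^{-(h'z)^2/2\tau^2}=E\prod_x\cos(\pi\theta z_x)\le Ee^{-2\operatorname{dist}(\theta z,\mathbb Z^k)^2}\le C\tau/|z|,$$

because $\Pr(|\theta|>1/2)$ and $e^{-2\log^2k}$ are smaller than every power of $1/k$. By Markov's inequality,

$$\Pr(|Hz|\le4\tau\sqrt k)\le e^{8k}(C\tau/|z|)^b.$$

For $L\ge\sqrt{c_2k}$, at most $(CL/\sqrt k)^k$ integer vectors have length in $[L,2L]$. Summing over dyadic $L$ bounds the probability that a long vector exists by $o(1)$ plus

$$C^k\Big(\frac{\sqrt m\log k}{\sqrt k}\Big)^{k-b}\Big(\frac\tau{\sqrt k}\Big)^b=\exp\Big\{\frac{k\log k}2\big[\beta-1-\alpha(\beta-2\sigma)+o(1)\big]\Big\}.$$

This tends to zero.

So w.h.p. $z=\hat N-N$ has at most $|z|^2=o(k)$ nonzero coordinates, and is not spread. If $z\ne0$, then (S2), (a) and $\sum|z_x|\le|z|^2$ give

$$c_1^2k\le4\tau\max_x|(H'g)_x|.$$

The maximum is w.h.p. at most $\sqrt k\log k$, so this inequality fails. Therefore $z=0$ w.h.p. ∎

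### §5.2 Proofs of Results in Section 3.

**Proof of Proposition 1.** For sign vectors $h_1,\dots,h_i$, let $\Pi_i$ be the projection onto the orthogonal complement of $\mathbf 1,h_1,\dots,h_i$. Put $\xi_i(h)=h'\Pi_ih/r_i-1$.

*Step 1: the procedure.* Draw $h_1,\dots,h_q$ independently from the law

$$F_V(h)=2^{-k}e^{-|V'h|^2/2\eta^2}/\Psi(V),\qquad h\in\{\pm1\}^k,$$

where $\Psi(V)$ is the normalizing constant. Fix $\rho$ with $2\alpha/(1+\alpha)<\rho<1$. Keep $h_{i+1}$ with probability

$$\min\{1,\rho(1+\xi_i(h_{i+1}))^{d/2}\}.$$

Return the first $b$ rows kept, or an arbitrary sign matrix if there are fewer.

Let $\tilde H$ be the matrix of all $q$ rows, and let $\nu$ be the law of $(\tilde H,V)$. Densities will be taken with respect to the product of uniform measure and Lebesgue measure on $(\mathbb R_0^k)^d$.

Let $\varphi$ be the density of $G$. By the formula for the Wishart density, $V$ has density proportional to $\varphi(V)\det(V'V)^{-q/2}$. By Bartlett's decomposition, the normalizing constant is $\prod_{0\le j<d}E(\chi^2_{k-1-j})^{-q/2}$. Written with gamma functions, this product is symmetric in $d$ and $q$. It therefore equals $\prod_{0\le i<q}r_i^{-d/2}\gamma_i$, where

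$$\gamma_i=E(\chi^2_{r_i}/r_i)^{-d/2}=\prod_{j=1}^{d/2}\Big(1-\frac{2j}{r_i}\Big)^{-1}=\exp\Big\{\frac{d(d+2)}{4r_i}+O(d^3k^{-2})\Big\}.$$

So $\nu$ has density

$$\varphi(V)\det(V'V)^{-q/2}\,\Psi(V)^{-q}\,e^{-\|\tilde HV\|_F^2/2\eta^2}\prod_{i<q}\frac{r_i^{d/2}}{\gamma_i}.\tag{a}$$

*Step 2: a comparison law.* We define a law $\nu^*$ under which the rows are drawn first. If $(h_1,\dots,h_i)$ is good in the sense of Lemma 3, draw $h_{i+1}$ with density

$$f_i(h)=\ell_i^{-1}(1+\xi_i(h))^{-d/2}\,1\{|\xi_i(h)|\le k^{-2/5}\},$$

where $\ell_i$ normalizes. Otherwise draw it uniformly.

For a good sequence and a uniform $h$, we have $E\xi_i=0$ and

$$E\xi_i^2=\frac2{r_i^2}\Big(r_i-\sum_x(\Pi_i)_{xx}^2\Big)=\frac2{r_i}-\frac2k+O(k^{-3/2}).$$

By (S3), $\Pr(|\xi_i|>k^{-2/5})\le2e^{-ck^{1/5}}$. When $|\xi|\le k^{-2/5}$,

$$(1+\xi)^{-d/2}=1-\tfrac d2\xi+\tfrac{d(d+2)}8\xi^2+O(d^3k^{-6/5}).$$

Taking expectations gives

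$$\frac{\ell_i}{\gamma_i}=\exp\Big\{-\frac{d(d+2)}{4k}+O(d^4k^{-6/5})\Big\}.\tag{b}$$

The same bounds give $E(f_i-1)^2=O(d^2k^{-4/5})$. By the chain rule, the law of $\tilde H$ under $\nu^*$ has divergence $O(d^2k^{1/5})=o(\sqrt k)$ from the uniform law. For any laws $Q,R$ and event $B$,

$$Q(B)\le\frac{K(Q,R)+\log2}{\log(1/R(B))}.$$

With Lemma 3, this shows that under $\nu^*$ all initial segments of the rows are good w.h.p. We work on that event, and define $V$ arbitrarily off it.

Let $\tilde H^+$ be the Moore-Penrose inverse of $\tilde H\Pi_0$. With independent standard normal matrices $G_1$ and $G_2$, of sizes $k\times d$ and $q\times d$, put

$$V=\Pi_qG_1+\eta\tilde H^+G_2,\qquad\text{so that}\quad\tilde HV=\eta G_2.$$

The map $v\mapsto(\Pi_qv,\tilde Hv/\eta)$ on $\mathbb R_0^k$ has Jacobian $\eta^{-q}\prod_{i<q}(h_{i+1}'\Pi_ih_{i+1})^{1/2}$. Its $d$th power cancels the factors $(1+\xi_i)^{-d/2}$ in the $f_i$. So on its support, $\nu^*$ has density

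$$\varphi(V)\,e^{\|(I-\Pi_q)V\|_F^2/2}\,\eta^{-qd}\,e^{-\|\tilde HV\|_F^2/2\eta^2}\prod_{i<q}\frac{r_i^{d/2}}{\ell_i}.\tag{c}$$

*Step 3: the two laws are close.* The ratio of (a) to (c) is

$$\prod_{i<q}\frac{\ell_i}{\gamma_i}\;\cdot\;\Big(\frac{\eta^d}{\Psi(V)\det(V'V)^{1/2}}\Big)^q\;\cdot\;e^{-\eta^2\|\tilde H^+G_2\|_F^2/2}.\tag{d}$$

We evaluate its three factors under $\nu^*$. By (b), the logarithm of the first is

$$-\frac{qd(d+2)}{4k}+o(1).$$

For the third, $(\tilde H^+)'\tilde H^+$ is the lower right $q\times q$ block of the matrix $(\bar H_q\bar H_q')^{-1}$ of Lemma 3. It therefore has norm $O(1/k)$ and trace $q/r+O(k^{-1/4})$. Given $\tilde H$, the variance of $\|\tilde H^+G_2\|_F^2$ is $O(d/k)$. Since $\eta^2d=d^7=o(k^{1/4})$, the logarithm of the third factor is

$$-\frac{q\eta^2d}{2r}+o_p(1).$$

For the second, we check that $V$ is w.h.p. regular in the sense of Lemma 4. Given $\tilde H$, its columns are independent $\mathcal N(0,M)$, where $M=\Pi_q+\eta^2\tilde H^+(\tilde H^+)'$. We have

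$$\|M\|\le1,\qquad\sum_xM_{xx}=r+O(\eta^2),\qquad\sum_xM_{xx}^2=r^2/k+O(\sqrt k).$$

The rows $V_x$ are $\mathcal N(0,M_{xx}I_d)$, so $\max_x|V_x|^2\le2d$ w.h.p. By the Gaussian Poincaré inequality, every entry of $\sum_xV_x^{\otimes2}$ and of $\sum_xV_x^{\otimes4}$ has variance $O(k)$. Both tensors are thus within $O_p(d^2\sqrt k)=o_p(k^{3/4})$ of their means in Frobenius norm. This gives regularity. By Lemma 4, the logarithm of the second factor is

$$\frac{qd(d+2)}{4k}+\frac{q\eta^2d}{2r}+o_p(1).$$

The three logarithms sum to $o_p(1)$. Hence (d) tends to one in $\nu^*$-probability, and the total variation distance between $\nu$ and $\nu^*$ tends to zero.

*Step 4: conclusion.* By Step 3, $V$ is also regular w.h.p. under $\nu$. Lemma 5 therefore makes Step 1 feasible, with total error $o(1)$.

It remains to apply the rule for keeping rows under $\nu^*$. Condition on the past, including the discarded rows, and suppose it is good. For each $h$ with $|\xi_i(h)|\le k^{-2/5}$, the probability that the next row equals $h$ and is kept is $2^{-k}\rho/\ell_i$. This does not depend on $h$.

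So each row is kept with conditional probability $\rho+o(1)$, and a kept row is conditionally uniform up to total variation $O(e^{-ck^{1/5}})$. By the choice of $\rho$, at least $b$ rows are kept w.h.p., and $H\approx_{tv}H_0$. Finally, $HV$ consists of the corresponding rows of $\eta G_2$, and $G_2$ is independent of $\tilde H$ and of the selection. ∎

**Proof of Theorem 2.** Choose $\epsilon\le1/30$ with $3\epsilon<\beta-2$ and $5\epsilon<\sigma$. Choose $t$ with $d^t\ge k^2$ for large $k$. From $k-1$ pairs $(a_x,v_x)$ as in (R), we construct a design and a report.

We first lift the $a_x$ to normal vectors, following Gupte, Vafa and Vaikuntanathan (2022). For the matrix $G$ of (2) and $x<k$, the row $G_x$ is conditionally normal given the earlier rows, with independent coordinates of variance at least $1/2$. Its multiple $dG_x$ is therefore within total variation $O(de^{-d^2})$ of uniform modulo one. Draw the rows in turn from these conditional laws, further conditioned on $dG_x\equiv a_x \pmod 1$. Put $G_k=-\sum_{x<k}G_x$. The resulting matrix has the required law up to total variation $o(1)$.

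Form $V$ by (2), obtain $H$ from Proposition 1, and put $T=(H+\mathbf 1\mathbf 1')/2$. For $x<k$ let $u_x\in[-\frac12,\frac12)$ represent $v_x$, and let $u_k=-\sum_{x<k}u_x$. Draw a multinomial $N$ with parameters $m,P$ and a standard normal $g$, independently of all else. Return $T$ and

$$\tilde S=T(N+u)+\tau_1g,\qquad\tau_1^2=\tau^2-\frac{d^9k}{4r}.$$

This map is feasible, and $\tau_1/\tau\to1$.

*Suppose the $v_x$ are independent uniform variables.* Then $u$ is independent of $T$. By Lemma 1(i), given $T$, the law of $\tilde S$ is within $o(1)$ of $\mathcal N(mTP,\;mT\Sigma_PT'+\tau_1^2I)$. By flatness and Lemma 3, w.h.p. for all $\theta$,

$$\theta'T\Sigma_PT'\theta\ge\frac ck\min_y|H'\theta-y\mathbf 1|^2\ge c'|\theta|^2 .$$

Deleting $\tau_1^2I$ therefore costs divergence $O(k\tau^4/m^2)=o(1)$. Hence

$$(T,\tilde S)\approx_{tv}(T,S^*).\tag{a}$$

*Suppose instead that $v_x=a_x's+e_x\bmod1$.* Put $e_k=-\sum_{x<k}e_x$. Then $z=dGs+e-u$ is an integer vector in $\mathbb R_0^k$, and

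$$\tilde S=T(N-z)+\tfrac12H(dGs+e)+\tau_1g.\tag{b}$$

Marginally $u_1,\dots,u_{k-1}$ are still independent and uniform, so $|z|=O_p(d^{3/2}\sqrt k)$. Thus $|z|_P^2/m=O_p(d^3k^2/m)\to0$. Since $N$ is independent of everything else in (b), Lemma 1(i) lets us replace $N-z$ by $N$ at a cost $o(1)$ in total variation.

Next, $G=V\Omega^{-1/2}(G'G)^{1/2}$, and

$$\big\|\Omega^{-1/2}(G'G)^{1/2}-\sqrt{k/r}\,I\big\|=O_p(\sqrt{d/k}).$$

Proposition 1 gives $\|HV\|=O_p(\eta\sqrt k)$, and $|He|=o_p(1)$. The middle term of (b) therefore differs from $\frac d2\sqrt{k/r}\,HVs$ by a vector of length $O_p(d^5)=o_p(\tau_1)$. As $g$ is independent of everything else, dropping this difference costs $o(1)$ in total variation.

Finally, $s$ is independent of $(H,V)$, and $|s|^2=d$. By Proposition 1, up to total variation $o(1)$, the vector $\frac d2\sqrt{k/r}\,HVs$ is independent of $T$ and has law $\mathcal N(0,\frac{d^9k}{4r}I)$. Hence

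$$(T,\tilde S)\approx_{tv}(T,S).\tag{c}$$

Since $k$ is polynomial in $d$, statements (a), (c) and (R) prove the theorem. ∎

### §5.3 Proofs of Results in Section 4.

**Proof of Theorem 3.** W.h.p. $P$ and $\mathbb P_n$ are flat. A test can have their least favorable values built in, so Theorem 2 gives

$$(T,\mathbb P_n,S,P)\approx_c(T,\mathbb P_n,S^*,P).\tag{a}$$

We first prove the assertion in total variation, with $S^*$ in place of $S$. Put $\Sigma=\Sigma_{\mathbb P_n}$. Then $T\Sigma T'$ is invertible w.h.p.

We may write $S^*=mT\bar N$, where $\bar N\sim\mathcal N(P,\Sigma_P/m)$ given $P$. Since $\sum_x(P(x)/\mathbb P_n(x)-1)^2=O_p(k^2/n)\to0$, Lemma 1(iii) lets us replace $\Sigma_P$ by $\Sigma$.

Given $\mathbb P_n$, the law of $P$ is $\operatorname{Dirichlet}(aR)$, with $a=n+\kappa$ and $aR=n\mathbb P_n+\kappa P_0$. Because $|P_0-\mathbb P_n|^2_{\mathbb P_n}=O_p(k/\kappa)$,

$$n|R-\mathbb P_n|_{\mathbb P_n}^2=O_p(k\kappa/n)\to0,\qquad\sum_x\Big(\frac{nR(x)}{a\mathbb P_n(x)}-1\Big)^2=O_p(k\kappa^2/n^2)\to0 .$$

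By Lemma 1(ii) and (iii), we may replace this law by $\mathcal N(\mathbb P_n,\Sigma/n)$.

After these replacements, $(P,S^*)$ is jointly normal given $(T,\mathbb P_n)$. Given $S^*$ as well, $P$ is normal with mean

$$\hat L=\mathbb P_n+\frac m{n+m}\Sigma T'(T\Sigma T')^{-1}(S^*/m-T\mathbb P_n)$$

and covariance $\Gamma/n$, where

$$\Gamma=\Sigma-\frac m{n+m}\Sigma T'(T\Sigma T')^{-1}T\Sigma .$$

This is the matrix of the quadratic form $\Gamma_{\mathbb P_n}$. So the assertion holds with $\hat L$ in place of $\hat Q$.

Given $(T,\mathbb P_n)$, the vector $\hat L-\mathbb P_n$ is normal with mean zero and covariance at most $\Sigma/n$. Hence w.h.p.

$$\max_x|\hat L(x)/\mathbb P_n(x)-1|\le\delta,\qquad\delta=\sqrt{k/n}\,\log k.\tag{b}$$

The measure $\hat L$ satisfies the constraint defining $\hat Q$, and $\hat L/\mathbb P_n$ is an affine function of $T$. By Lemma 2, $\hat Q$ is feasible on the event (b), and

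$$\sqrt n\,|\hat Q-\hat L|_{\mathbb P_n}\le4k\log^2k/\sqrt n\to0.$$

Since $\Gamma\ge\frac n{n+m}\Sigma$, a shift of this size changes $\mathcal N(0,\Gamma)$ by $o(1)$ in total variation. This proves the assertion for $S^*$.

The event (b) is feasibly testable, so by (a) it also holds w.h.p. for $S$. On this event, both sides of the asserted relation are feasible randomized functions of $(T,\mathbb P_n,S,P)$. Applying (a) to each side completes the proof. ∎

**Proof of Corollary 1.** The event $\sqrt n\|\hat P-P\|_{\mathcal C}\le t$ can be tested feasibly, up to an exponentially small change in $t$. Such a change is negligible, because each nonzero $Z(D)$ has variance at least $c/k$ w.h.p. By Theorem 3 and Anderson's inequality,

$$\Pr(\sqrt n\|\hat P-P\|_{\mathcal C}\le t)=\Pr(\|Z+W\|_{\mathcal C}\le t)+o(1)\le\Pr(\|Z\|_{\mathcal C}\le t)+o(1),\tag{a}$$

with asymptotic equality for $\hat Q$.

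Let $\Delta(T)$ be the first conditional probability in the statement minus the second. Suppose that, for some $\varepsilon>0$, we have $\Pr(\Delta(T)>\varepsilon)>\varepsilon$ infinitely often. Given $T$, one can estimate $\Delta(T)$ with error $o_p(1)$ by simulating the experiment $k$ times. Use $\hat P$ when the estimate exceeds $\varepsilon/2$, and $\hat Q$ otherwise. This feasible estimator improves on the unconditional probability for $\hat Q$ by at least $\varepsilon^2-o(1)$, contrary to (a). ∎

**Proof of Corollary 2.** By Theorem 3 and Anderson's inequality, the truncated risk of a feasible estimator is at least $E\min\{Z(D)^2,M\}-o(1)$, with asymptotic equality for $\hat Q$. The variable $Z(D)$ is conditionally normal with variance at most $1/4$. So it suffices to find the limit of $E\Gamma_{P_0}(1_D)$.

The expected projection onto the row space of $H\Pi_0$ commutes with all permutations of the cells. It is therefore a multiple of the identity on $\mathbb R_0^k$. Taking traces shows that the multiple tends to $\alpha$. Thus

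$$E\min_\theta\operatorname{Var}_{P_0}(1_D-\theta'T)\to(1-\alpha)p(1-p),$$

and (1) gives the first claim. The second follows from Theorem 1 and the central limit theorem for the pooled sample. ∎

## §6. Technicalities.

We use three known facts about independent random signs. For the first two see Rudelson and Vershynin (2009, Theorem 1.1 and section 2); the norm bound in (S2) is classical. The third is the Hanson-Wright inequality, as in Rudelson and Vershynin (2013).

**(S1)** If $j/k$ is bounded away from one from above, that is $j\le(1-c)k$, a $j\times k$ sign matrix has least singular value at least $c'\sqrt k$ with probability $1-O(e^{-c'k})$.

**(S2)** There are $c_1,c_2>0$ such that, for $k/2\le b\le k$, the following holds w.h.p. We have $\|H\|\le3\sqrt k$, and every $z\ne0$ with $|Hz|\le c_1\sqrt k|z|$ is *spread*: at least $c_2k$ of its coordinates satisfy $c_2\le\sqrt k|z_x|/|z|\le1/c_2$.

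**(S3)** For a sign vector $h$ and a fixed matrix $M$,

$$\Pr(|h'Mh-\operatorname{tr}M|>y)\le2\exp\big(-c\min\{y^2/\|M\|_F^2,\;y/\|M\|\}\big).$$

Results like part (i) below are due to Carter (2002) and Ouimet (2021). We include a short proof.

**Lemma 1.** *Let $R$ and $R_1$ be flat, and let $m,a\ge k^2$.*

*(i) Let $N$ be multinomial with parameters $m,R$. Independently, let $u\in\mathbb R_0^k$ have its first $k-1$ coordinates independent and uniform on $[-\frac12,\frac12)$. The divergence of the law of $N+u$ from $\mathcal N(mR,m\Sigma_R)$ is $O(k^2/m)$. For integer $z\in\mathbb R_0^k$, the total variation distance between $N$ and $N-z$ is $O((k+|z|_R)/\sqrt m)$.*

*(ii) $K(\operatorname{Dirichlet}(aR),\mathcal N(R,\Sigma_R/a))=O(k^2/a)$.*

*(iii) If $c\le a_1/a\le C$ and $v\in\mathbb R_0^k$, then*

$$K\big(\mathcal N(v,\Sigma_R/a),\mathcal N(0,\Sigma_{R_1}/a_1)\big)=O\Big(a_1|v|_{R_1}^2+\sum_x\Big(\frac{a_1R(x)}{aR_1(x)}-1\Big)^2\Big).$$

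**Proof.** Use the first $k-1$ coordinates, in which $\det\Sigma_R=\prod_xR(x)$.

(i) With $\mu=mR(x)$, Stirling's formula and a fourth-order Taylor expansion give

$$E\log N_x!=\mu\log\mu-\mu+\tfrac12\log(2\pi\mu)+\tfrac12(1-R(x))+O(1/\mu).$$

The entropy of $N$, which is the differential entropy of $N+u$, is therefore

$$\tfrac{k-1}2\log(2\pi em)+\tfrac12\sum_x\log R(x)+O(k^2/m).$$

Apart from the error term, this is the entropy of the normal law. Also $E|N+u-mR|_R^2/m=k-1+O(k^2/m)$. These two facts bound the divergence. Since $N$ is a function of $N+u$, the second claim follows from Pinsker's inequality and the corresponding bound for a normal shift.

(ii) With $\psi$ the digamma function and $\Gamma$ here the gamma function, the Dirichlet entropy is

$$\sum_x\big[\log\Gamma(aR(x))-(aR(x)-1)\psi(aR(x))\big]-\log\Gamma(a)+(a-k)\psi(a).$$

We have $\log\Gamma(y)-(y-1)\psi(y)=\frac12\log(2\pi ey)-y+O(1/y)$, so this is the normal entropy up to $O(k^2/a)$. The quadratic form in the normal density has expectation $(k-1)a/(a+1)$, and the claim follows.

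(iii) The second precision, relative to the first, is a compression of $\operatorname{diag}(a_1R/(aR_1))$. Compression does not increase the Frobenius distance from the identity. Now use the formula for the divergence between normal laws. ∎

**Lemma 2.** *Let $R$ be flat and $\sqrt k\,\delta\to0$. Let $\mathcal W$ be the span of $1$ and the coordinates of $T$. Suppose $w\in\mathcal W$, $E_Rw=0$ and $\max|w|\le\delta$, and put $L=(1+w)R$. For large $k$, the minimizer $Q$ of $K(Q,R)$ subject to $E_QT=E_LT$ exists, is feasible, and satisfies $|Q-L|_R\le4\delta^2$.*

**Proof.** Let $\Pi$ be the projection onto $\mathcal W$ in $L_2(R)$, and put $\chi(y)=e^y-1-y$. On the ball $\{v\in\mathcal W:\|v\|_{L_2(R)}\le4\delta^2\}$ we have $\max|v|\le C\sqrt k\,\delta^2\le\delta$. So $v\mapsto-\Pi\chi(w+v)$ maps the ball into itself, with Lipschitz constant at most $4\delta$. Iteration converges geometrically to a fixed point $v$. At that point

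$$e^{w+v}-1-w=(I-\Pi)\chi(w+v),$$

which is orthogonal to $\mathcal W$ and has norm at most $4\delta^2$. Thus $Q=e^{w+v}R$ is a probability measure satisfying the constraint. Being of exponential form, it is the minimizer (Csiszár, 1975). ∎

Let $\bar H_i$ have rows $\mathbf 1,h_1,\dots,h_i$. Call $(h_1,\dots,h_i)$ *good* if $\bar H_i\bar H_i'\ge c_0kI$ and

$$\max_x|(\Pi_i)_{xx}-r_i/k|\le C_0k^{-1/4},\qquad\big|\operatorname{tr}(\bar H_i\bar H_i')^{-1}-(i+1)/r_i\big|\le C_0k^{-1/4}.$$

**Lemma 3.** *For suitable $c_0,C_0$, independent uniform sign vectors form good sequences for all $0\le i\le q$, with probability $1-O(e^{-c\sqrt k})$.*

**Proof.** Multiplying the columns of $\bar H_i$ by independent signs changes none of these quantities, and makes all its entries independent. Let $y_x$ be column $x$, and put $M_x=(\bar H_i\bar H_i'-y_xy_x')^{-1}$. This matrix is independent of $y_x$. By (S1), $\|M_x\|\le C/k$ outside an event of exponentially small probability, which gives the first condition.

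Put $\zeta=\operatorname{tr}(\bar H_i\bar H_i')^{-1}$. The Sherman-Morrison formula gives

$$(\Pi_i)_{xx}=(1+y_x'M_xy_x)^{-1},\qquad|\operatorname{tr}M_x-\zeta|\le\|M_x\|.$$

By (S3), $|y_x'M_xy_x-\operatorname{tr}M_x|\le k^{-1/4}$ with probability $1-O(e^{-c\sqrt k})$. After a union bound over $x$ and $i$, we have $(\Pi_i)_{xx}=(1+\zeta)^{-1}+O(k^{-1/4})$. These diagonal entries sum to $r_i$, so $(1+\zeta)^{-1}=r_i/k+O(k^{-1/4})$. Both remaining conditions follow. ∎

Call a $k\times d$ matrix $V$ *regular* if $\max_x|V_x|^2\le2d$ and, for all unit vectors $\theta$,

$$\Big|\sum_x(V_x'\theta)^2-r\Big|\le k^{3/4},\qquad\Big|\sum_x(V_x'\theta)^4-3r^2/k\Big|\le k^{3/4}.$$

Put $\Lambda=V'V+\eta^2I$.

**Lemma 4.** *Uniformly over regular $V$,*

$$\Psi(V)=\frac{\eta^d}{\det\Lambda^{1/2}}\exp\Big\{-\frac{d(d+2)}{4k}+o(1/k)\Big\},\qquad\frac{\det\Lambda}{\det V'V}=\exp\Big\{\frac{\eta^2d}r+o(1/k)\Big\}.$$

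**Proof.** The eigenvalues of $V'V$ are $r(1+O(k^{-1/4}))$. This gives the second formula, with error $O(d^7k^{-5/4})=o(1/k)$. For the first, write

$$\Psi(V)=(2\pi)^{-d/2}\eta^d\int e^{-\eta^2|\theta|^2/2}\prod_x\cos(V_x'\theta)\,d\theta .$$

The region $|\theta|^2>1/(2d)$ contributes at most $\Pr(\chi^2_d>d^5/2)\le e^{-cd^5}$. This is negligible, since $\eta^d\det\Lambda^{-1/2}\ge k^{-d/2}$.

On $d^2/k<|\theta|^2\le1/(2d)$ we have $|V_x'\theta|\le1$, so the integrand is at most $e^{-\theta'\Lambda\theta/2}$. The relative contribution of this region is at most $\Pr(\chi_d^2>cd^2)\le e^{-c'd^2}$.

On $|\theta|^2\le d^2/k$, use $\log\cos y=-y^2/2-y^4/12+O(y^6)$. By regularity, the integrand is

$$e^{-\theta'\Lambda\theta/2}\Big(1-\frac{r^2|\theta|^4}{4k}+O(d^4k^{-5/4})\Big).$$

For $\theta\sim\mathcal N(0,\Lambda^{-1})$ we have $r^2E|\theta|^4=d(d+2)(1+O(k^{-1/4}))$. This gives the first formula. ∎

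**Lemma 5.** *For regular $V$, one can feasibly sample from $F_V$ with total variation error smaller than every power of $1/k$.*

**Proof.** For $0\le x\le k$ put

$$\Lambda_x=\eta^2I+\sum_{j>x}V_jV_j',\qquad\phi_x(w)=\det\Lambda_x^{-1/2}e^{-w'\Lambda_x^{-1}w/2},\qquad w_x=\sum_{j\le x}h(j)V_j .$$

Propose the signs in order, taking $h(x)=\pm1$ with probabilities proportional to $\phi_x(w_{x-1}\pm V_x)$. Call this law $\pi$, and define

$$\omega(h)=\prod_{x=1}^k\frac{\phi_x(w_{x-1}+V_x)+\phi_x(w_{x-1}-V_x)}{2\phi_{x-1}(w_{x-1})}.$$

The product $\pi\omega$ telescopes to $2^{-k}\phi_k(w_k)/\phi_0(0)$. By Lemma 4, this is $F_V$ times a constant that tends to one.

Put $a_x=V_x'\Lambda_x^{-1}V_x$, $y_x=V_x'\Lambda_x^{-1}w_{x-1}$ and $\Delta_x=w_x'\Lambda_x^{-1}w_x$. By the Sherman-Morrison formula, factor $x$ of $\omega$ equals

$$(1+a_x)^{1/2}e^{-a_x/2}\cosh(y_x)\,e^{-y_x^2/2(1+a_x)}.$$

The same formula and Cauchy-Schwarz give $y_x^2\le a_x(1+a_x)\Delta_{x-1}$. Since $\cosh y\le e^{y^2/2}$, the factor is at most $\exp(a_x^2\Delta_{x-1}/2)$. Moreover $a_x\le2d^{-5}$, and

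$$\sum_xa_x\le2\sum_x\log(1+a_x)=2\log\det(\Lambda/\eta^2)\le2d\log k.$$

Hence, for large $k$, we have $\omega\le2$ whenever $\max_x\Delta_x\le d^2$.

To bound the exceptional set, note that $e^{-|w|^2/2\eta^2}\le e^{-\theta'w+\eta^2|\theta|^2/2}$ for every $\theta$. Take $\theta=\Lambda_x^{-1}w_x$. For uniform signs this gives

$$E\big[e^{-|w_k|^2/2\eta^2}\,\big|\,w_x\big]\le e^{-\Delta_x/2}.$$

Therefore $F_V(\max_x\Delta_x>d^2)\le ke^{-d^2/2}/\Psi(V)\le k^{d+1}e^{-d^2/2}$.

Accept a proposal with probability $\min\{1,\omega/2\}$, making at most $k$ attempts. Each attempt succeeds with probability $\frac12+o(1)$. Outside the exceptional set, the law of an accepted proposal is proportional to $F_V$, and on that set it is no larger than the same multiple of $F_V$. This proves the lemma. ∎
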